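# Conventions without Common Knowledge: A Zero–One Law for Regular Stochastic Fictitious Play with Local Information

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic fictitious play with uniform random matching, agents who see only their own matches can come to hold the same forecasts, as they would if play were public. We show that this equivalence fails for common belief. Suppose that the mean dynamic is regular, as it is when its chain-recurrent set consists of finitely many rest points and cycles with no characteristic exponent of real part $-1/2$. In one-population models, suppose also that the population is large relative to the slope of the smoothed best response. Compute higher-order beliefs from the true law of the process. Then for every $\delta>0$ there is $p<1$ such that, at every date, every event with prior probability at most $1-\delta$ is common $p$-belief with probability at most $\delta$. Thus, when there are several stable conventions, the realized one is learned by everyone, and to every finite order, but almost surely it is not commonly learned.

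# 1 Introduction

Suppose that the members of a society meet in pairs to play a coordination game, and that each adapts to his own experience. After a while a convention takes hold. In the classic account of Lewis [1969], a convention is more than a regularity of behavior, because the regularity must also be common knowledge. The requirement matters when people want to build on the convention. An agent will join a risky project that relies on it only if he is confident that the others have noticed it, that they are confident that he has, and so on. The theory of learning in games explains how the regularity arises. Does the same process make it approximately common knowledge?

This paper answers the question for stochastic fictitious play (SFP), the learning model of Fudenberg and Kreps [1993]. Most work on SFP gives all agents the same observations, so that whatever is learned is commonly learned. Fudenberg and Takahashi [2008] drop this assumption, and let each agent in a finite, randomly matched population see only his own matches. They give conditions under which forecasts merge and long-run play is described by the same "unitary" dynamic as with public observation. Their results concern first-order beliefs.

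There is good reason to expect the equivalence to extend to all orders. Each agent receives a signal from a finite set in each period, and his signals identify the long-run outcome. When signals are finite and i.i.d. given an exogenous parameter with finitely many values, Cripps, Ely, Mailath, and Samuelson [2008] show that individual learning implies common learning.

We find the opposite. We consider the three uniform matching models of Fudenberg and Takahashi, with a lower bound on population size in the two one-population models, and we impose a regularity condition on the unitary dynamic. In potential and zero-sum games with finitely many rest points, the condition only rules out eigenvalues with real part exactly $-1/2$. It also allows cycles. Under these assumptions we prove a zero–one law: for $p$ close to 1, every $p$-evident event has probability close to 0 or close to 1, uniformly over dates and events (Theorem 1). Hence the only events that can be commonly learned are those that had probability 1 before play began (Theorem 2). This remains true if, in each period, each agent also receives a private report of all matches with probability .999, while continuing to base his play on his own matches.

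In particular, when there are several stable conventions, every finite order of mutual belief in the realized one is eventually attained, but approximate common knowledge is not (Theorem 3). If miscoordination is costly enough, a joint project that relies on the convention is then unlikely to be undertaken in any equilibrium, however long the agents wait (Theorem 4).

The intuition is that a convention, unlike an exogenous parameter, has a date of birth. Play can linger near a mixed equilibrium until some date $\tau$. Late dates are unlikely, but their probability falls only like a power of $\tau$, and an agent can estimate $\tau$ only up to an error of order $\sqrt\tau$. Whatever his estimate, he thinks it quite possible that someone else's is later. A chain of such doubts leads to histories in which no convention has formed at all.

This intuition is not a proof, because agents can condition on their entire histories in arbitrary ways. The proof constructs a connected family of probability measures, each of which holds play near one path of the unitary dynamic. An event that is $p$-evident under the true law is approximately known to every agent under each of these measures. The main step is a variance inequality, which shows that such an event has probability near 0 or 1 under each of them. By continuity, its probability cannot move from one extreme to the other along the family.

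# 2 Preliminaries

## 2.1 Stochastic Fictitious Play

The stage game is a finite two-player game with mixed strategy sets $\Sigma_1,\Sigma_2$. Pure strategies are identified with unit vectors. Each role has a *smoothed best response* $\overline{BR}$, which is a twice continuously differentiable map from the opponent's mixed strategies to its own that gives each pure strategy probability at least $2\eta>0$. Let $K$ be a Lipschitz constant for these maps in the Euclidean norm.

Agent $i$ starts with a fixed nonzero vector $\kappa_i\ge0$ of weights on opposing strategies. After each of his matches he adds 1 to the weight of the strategy he faced. His *forecast* $\theta_i$ is the normalized weight vector. When matched, he draws a strategy from $\overline{BR}(\theta_i)$, independently of the other agents. Matching is independent across periods, and follows one of three protocols.

* **Model I.** There are two populations of $M\ge2$ agents, matched each period by a uniformly drawn bijection.
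* **Model II.** The game is symmetric. There is one population of even size $M\ge4$, matched each period by a uniformly drawn perfect matching.
* **Model III.** The game is symmetric. There is one population of size $M\ge3$, and one uniformly drawn pair plays each period.

In Models II and III both roles have the same $\Sigma$ and $\overline{BR}$, and **we assume throughout that $M>2K+1$**. Model I needs no such condition.

## 2.2 Information and Common Belief

The *outcome* $\xi_t$ of period $t$ lists the matches and the strategies played in them. To allow noisy signals, it may also include an i.i.d. variable with finite support that is independent of matching and play. Let $\Xi$ be the finite set of outcomes, $\omega^t=(\xi_1,\dots,\xi_t)$ the history, and $P$ the law of the process. After any history, each outcome has probability at least some $\eta_0>0$.

Each period, agent $i$ observes a *signal*, which is a fixed function of the outcome. It tells him at least whether he played, and if so which strategies he and his opponent used. Any further information is not used in play. His signals through date $n$ form his personal history $h_i^n$.

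**Definition 1.** Join two outcomes by an edge if some agent receives the same signal at both. Information is *local* if the resulting graph on $\Xi$ is connected.

Information is local when agents see only the strategies in their own, anonymous, matches. Indeed, a change of strategies in one match is invisible to an agent outside it, so every outcome is connected to one in which everyone who plays uses his first strategy. In Models I and II all such outcomes look alike. In Model III the pairs $\{i,j\}$ and $\{i,k\}$ look alike to $i$. Information is still local if each agent, privately and independently, receives a report of all matches with probability less than 1, since the reports can be removed one at a time.

Following Monderer and Samet [1989], define at date $n$

$$B_i^p(A)=\{P(A\mid h_i^n)\ge p\},\qquad B^p(A)=\bigcap_iB_i^p(A),\qquad C_n^p(A)=\bigcap_{k\ge1}(B^p)^k(A).$$

The event $A$ is *common $p$-belief* on $C_n^p(A)$. An event $F$ determined by $\omega^n$ is *$p$-evident at date $n$* if $F\subset B^p(F)$. Monderer and Samet show that $C_n^p(A)$ is $p$-evident. We say that $A$ is *commonly learned* along a realization if, for every $p<1$, the realization lies in $C_n^p(A)$ for all large $n$.

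These beliefs are computed from the true law $P$, and not from the stationary model behind the forecasts $\theta_i$. That is, we ask what the agents' records would let them commonly infer if the learning process itself were common knowledge.

## 2.3 Dynamical Systems

In Model I let $\Theta=\Sigma_1\times\Sigma_2$ and $b(\theta^1,\theta^2)=(\overline{BR}_1(\theta^2),\overline{BR}_2(\theta^1))$. In the other models let $\Theta=\Sigma$ and $b=\overline{BR}$. Let $V$ be the tangent space of $\Theta$, and let $\Phi$ be the semi-flow of

$$\dot\theta=b(\theta)-\theta.\tag{Unitary}$$

A point is *chain-recurrent* if, for all $\tau,\varepsilon>0$, it can be joined to itself by a nonempty finite sequence of orbit segments of duration at least $\tau$, with jumps smaller than $\varepsilon$. These points form a compact set $\Lambda$, on which all coordinates are at least $2\eta$.

**Theorem A** (Benaïm [1999], Propositions 4.1 and 4.2, Remark 4.5, and Theorem 5.7). *Suppose that a process in $\Theta$ satisfies $\theta_{t+1}-\theta_t=(b(\theta_t)-\theta_t+U_{t+1}+U'_{t+1})/(t+1)$, where the $U_t$ are bounded martingale differences and $U'_t\to0$ almost surely. Then $\operatorname{dist}(\theta_t,\Lambda)\to0$ almost surely.*

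**Definition 2.** (Unitary) is *regular* if there is a $C^1$ map $G$ from $\Theta$ to the symmetric operators on $V$ such that, at every $\theta\in\Lambda$, $G(\theta)$ is invertible and

$$\mathcal L(\theta)=DG(\theta)[b(\theta)-\theta]+Db(\theta)^\top G(\theta)+G(\theta)Db(\theta)-G(\theta)$$

is positive definite.

Since $G$ can be indefinite, this is not a stability condition. It is the quadratic-form criterion for an exponential dichotomy (Coppel [1978]), imposed at the rate at which sampling noise decays.

**Lemma 1.** *Suppose that $\Lambda$ consists of finitely many rest points and periodic orbits, and that none has a characteristic exponent (an eigenvalue of $Db-I$, or a Floquet exponent) with real part $-1/2$. Then (Unitary) is regular.*

*Proof.* Put $\Psi_s=e^{s/2}D\Phi_s(\theta)$ for $\theta\in\Lambda$ and $s\in\mathbb R$. There is an invariant splitting $z=z^++z^-$ of $V$ such that $\Psi_sz^+$ decays exponentially as $s\to-\infty$, and $\Psi_sz^-$ does so as $s\to\infty$. Define

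$$\langle z,G(\theta)z\rangle=\int_{-\infty}^0|\Psi_sz^+|^2ds-\int_0^\infty|\Psi_sz^-|^2ds.$$

This form is nondegenerate. Differentiating it along $(\Phi_s(\theta),\Psi_sz)$ gives $\langle z,\mathcal L(\theta)z\rangle=|z^+|^2+|z^-|^2$. It is $C^1$ on each of finitely many disjoint points and closed curves, so it has a $C^1$ extension to $\Theta$. $\square$

For zero-sum and potential games with smoothing derived from payoff perturbations, Hofbauer and Sandholm [2002] provide strict Lyapunov functions. In these games $\Lambda$ is therefore the set of rest points whenever that set is finite.

# 3 Common Learning with Personal Histories

In this section we assume that information is local and that (Unitary) is regular. The letters $c,C$ and the $O(\cdot)$ notation refer to positive constants that depend only on the model. They may change from line to line, but they never depend on a date, path, history, or event. We write $E_t$ for expectation given $\omega^t$.

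## 3.1 Aggregate Play and Individual Records

Let $\alpha(\xi)\in\Theta$ be the empirical distribution of the strategies played in outcome $\xi$, taken population by population. Agent $i$ observes the following estimate $\alpha_i(\xi)$ of it.

* In Model I it is the pair of strategies in his match.
* In Model II it is his opponent's strategy.
* In Model III it is $M/2$ times his opponent's strategy if he plays, and 0 otherwise.

The average of the $\alpha_i$ over a population is $\alpha$. Let $\zeta=(\alpha_i-\alpha)_i$, let $W$ be the linear span of its values, and put

$$Y_t=\sum_{s\le t}\alpha(\xi_s),\qquad Y_{i,t}=\sum_{s\le t}\alpha_i(\xi_s),\qquad e_t=(Y_{i,t}-Y_t)_i\in W.$$

Forecasts are functions of $(\theta,\varepsilon,h)=(Y_t/t,e_t/t,1/t)$. In Model II, $\theta_i$ is the normalization of $\theta+\varepsilon_i+h\kappa_i$. In Model III we replace $\kappa_i$ by $M\kappa_i/2$, and in Model I we use the opponent's components of $\theta$ and $\varepsilon_i$. Thus the law of $\xi_{t+1}$ is a function $\pi(\theta,\varepsilon,h)$. Let $\Theta^\circ$ be the set of points of $\Theta$ with all coordinates at least $\eta$. Then $\pi$ is $C^2$ on a compact neighborhood $\mathcal N$ of $\Theta^\circ\times\{0\}\times\{0\}$.

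**Lemma 2.** *There are $\rho\in(0,1/2)$ and a Euclidean norm on $W$, at least as large as the standard one, such that the following hold whenever $(\theta,\varepsilon,h)$ comes from a history or lies in $\mathcal N$.*

1. *Under $\pi(\theta,\varepsilon,h)$, $|E\alpha-b(\theta)|\le C(|\varepsilon|^2+|h|)$.*
2. *Under $\pi(\theta,\varepsilon,h)$, $|E\zeta|\le\rho|\varepsilon|+C|h|$.*
3. *Under $\pi(\theta,0,0)$, $E(\zeta\mid\alpha)=0$.*

*Proof.* See Appendix. $\square$

We use this norm on $W$ from now on, and set $\rho'=(\rho+1/2)/2$.

**Lemma 3.** *Suppose that a process $e_t$ in $W$ has increments bounded by $C$ and satisfies $|E_t(e_{t+1}-e_t)|\le(\rho'|e_t|+C)/t$. There are $\lambda_0>0$ and $C_0\ge1$, depending only on these bounds, such that*

$$E_t\exp(\mu|e_s|^2/s)\le C_0\exp(C_0\mu|e_t|^2/t)\qquad(s\ge t\ge1,\ 0\le\mu\le\lambda_0).$$

*Proof.* Let $m_s$ be the martingale part of $e_s-e_t$. The discrete Gronwall inequality, applied to $|e_s-m_s|$, gives

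$$|e_s|\le C(1+|e_t|)(s/t)^{\rho'}+|m_s|+C\sum_{r=t}^{s-1}(s/r)^{\rho'}|m_r|/r.$$

Since $\rho'<1/2$, $|e_s|/\sqrt s$ is at most $C(1+|e_t|/\sqrt t)$ plus a combination of the variables $|m_r|/\sqrt r$ with bounded total weight. Azuma's inequality gives $E_t\exp(c|m_r|^2/r)\le C$, and Jensen's inequality completes the proof. $\square$

In particular,

$$P(|e_t|>t^{3/5})\le C\exp(-\lambda_0t^{1/5}).\tag{1}$$

Hence $e_t/t\to0$ almost surely. By Lemma 2 and Theorem A, $Y_t/t$ then approaches $\Lambda$. This much is the first-order conclusion of Fudenberg and Takahashi.

## 3.2 Holding Play near a Reference Path

Fix dates $T<n$. In what follows $T$ is taken to be sufficiently large, independently of $n$. The *reference path* from $\theta\in\Theta^\circ$ is

$$\bar Y_T=T\theta,\qquad\bar Y_{t+1}=\bar Y_t+b(\bar\theta_t),\qquad\bar\theta_t=\bar Y_t/t.$$

It stays in $\Theta^\circ$. We measure the state by $y_t=Y_t-\bar Y_t$ and $x_t=(y_t,e_t)$.

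By regularity, there is $d>0$ such that all points within $3d$ of $\Lambda$ lie in $\Theta^\circ$ and satisfy $|G^{-1}|\le C$ and $\mathcal L\ge cI$. Fix a continuous $\varphi:\Theta\to[0,1]$ that equals 0 within $2d$ of $\Lambda$ and equals 1 at distance $3d$ or more. Put

$$c_t=\varphi(\bar\theta_t)/t\quad(T\le t<n),\qquad c_n=1,\qquad w_t=\exp\Big(-\frac\lambda2\sum_{s=t}^nc_s\frac{|y_s|^2}{s}\Big),$$

where $\lambda\in(0,1]$ is a constant to be fixed in (3). The weight $w_T$ penalizes deviations only at the final date and while the reference path is away from $\Lambda$.

We want a tractable approximation to the measure proportional to $w_TP$. Let $A_t=I+Db(\bar\theta_t)/t$, and let $\Gamma_t$ be the covariance of $\alpha$ under $\pi(\bar\theta_t,0,0)$. By full support, $cI\le\Gamma_t\le CI$ on $V$. Define symmetric operators $R_t$ by

$$\langle y,R_ty\rangle=\min\Big\{\sum_{s=t}^{n-1}\langle u_s,\Gamma_s^{-1}u_s\rangle+\lambda\sum_{s=t}^nc_s\frac{|z_s|^2}{s}\ :\ z_t=y,\ z_{s+1}=A_sz_s+u_s\Big\}.$$

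Backward induction gives $R_n=\lambda I/n$ and

$$R_t=\frac{\lambda c_t}{t}I+A_t^\top R_{t+1}(I+\Gamma_tR_{t+1})^{-1}A_t.\tag{2}$$

The minimizer follows $z_{s+1}=(I+\Gamma_sR_{s+1})^{-1}A_sz_s$.

**Lemma 4.** *We have $\sum_tc_t\le C_1$ and $0\le R_t\le CI/t$, with constants independent of $\lambda$. There is $\gamma<1/2$ such that minimizers satisfy $|z_s|\le C(s/t)^\gamma|z_t|$ for $s\ge t$.*

*Proof.* See Appendix. $\square$

Let $H_t(y)=\exp(-\frac12\langle y,R_ty\rangle)$, and define the *tube* $\mathcal T_t=\{(y,e):|y|,|e|\le3t^{3/5}\}$. For $x=(y,e)\in2\mathcal T_t$, define a probability on $\Xi$ by

$$k_t(x)(\xi)\ \propto\ \pi(\bar\theta_t+y/t,\ e/t,\ 1/t)(\xi)\ H_{t+1}\big(y+\alpha(\xi)-b(\bar\theta_t)\big).$$

For other $x$, evaluate $k_t$ at the nearest point of $2\mathcal T_t$. Let $Q(\cdot\mid\omega^t)$ be the law of the continuation through date $n$ when each $\xi_{s+1}$ is drawn from $k_s(x_s)$.

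Fix an outcome $\xi_*$ and put $\chi(\xi)=(\alpha(\xi)-\alpha(\xi_*),\zeta(\xi))\in V\times W$. We also write $\chi$ for the linear map $\mu\mapsto\sum_\xi\mu(\xi)\chi(\xi)$ on $\mathbb R^\Xi$.

**Lemma 5.**

1. *There are numbers $Z_t>0$, with $Z_n=1$ and $Z_t\le t^CZ_T$, such that on continuations with $x_s\in\mathcal T_s$ for $t\le s\le n$,*
$$w_t\,P(\cdot\mid\omega^t)=Z_tH_t(y_t)\exp(O(t^{-1/5}))\,Q(\cdot\mid\omega^t).$$
2. *Everywhere, $k_t\ge c$ and $|k_t(x)-k_t(x')|\le C|x-x'|/t$. There are linear maps $D_t:V\times W\to\mathbb R^\Xi$, independent of $x$, with $|D_t|\le C/t$ and $D_t^\top\mathbf 1=0$, such that the derivative of $k_t$ on $2\mathcal T_t$ is $D_t+O(t^{-7/5})$. If $x_t\in\mathcal T_t$, then $E^Q_t(x_{t+1}-x_t)=\chi D_tx_t+O(t^{-4/5})$.*
3. *For some $\gamma\in(0,1/2)$, the products $\Pi(s,t)=(I+\chi D_{s-1})\cdots(I+\chi D_t)$ satisfy $|\Pi(s,t)|\le C(s/t)^\gamma$.*
4. *Under $Q$, the process $e_t$ satisfies the hypotheses of Lemma 3, with constants independent of $\lambda$.*

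*Proof.* See Appendix. $\square$

Take $\lambda_0$ and $C_0$ in Lemma 3 to be valid under both $P$ and $Q$, and fix $\lambda$ so that

$$C_0C_1\lambda\le\lambda_0/2.\tag{3}$$

Part 2 bounds the effect of shifting the state at date $t$ by a vector $v$ with $|v|\le C$. The likelihood ratio of the later outcomes is the martingale

$$L_s=\prod_{r=t}^{s-1}\frac{k_r(x_r+v)(\xi_{r+1})}{k_r(x_r)(\xi_{r+1})},\qquad\text{and}\qquad E^Q_t(L_s-1)^2\le\prod_{r\ge t}(1+C/r^2)-1\le\frac Ct.\tag{4}$$

Next put $\psi_t=\sqrt t\,\min(t/T,n/t)^a$. The constant $a>0$ is less than $1/20$ and $1/2-\gamma$, and is small enough for (10) below. Any martingale with bounded increments and $m_T=0$ satisfies

$$\Pr(|m_t|\le\ell\psi_t\text{ for all }T\le t\le n)\ge1-C/\ell^2.\tag{5}$$

To see this, apply Doob's inequality on each interval $[2^jT,2^{j+1}T]$ and sum two geometric series.

Call a pair $(\theta,\omega^T)$ *admissible* if $|x_T|\le T^{11/20}$, and *central* if $|x_T|\le T^{11/20}/2$. Given such a pair, we write $Q$ for $Q(\cdot\mid\omega^T)$.

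**Lemma 6.** *There is $C_2\ge1$ such that, if $1\le\ell\le T^{1/20}$ and $|x_T|\le\ell\sqrt T$, then*

$$Q(|x_t|\le C_2\ell\psi_t\text{ for all }t)\ge1-C/\ell^2.$$

*For every admissible pair, the event $\mathcal G=\{|x_t|\le t^{3/5}\text{ for all }t,\ \sum_tc_t|x_t|^2/t\le T\}$ satisfies $Q(\mathcal G^c)\le CT^{-1/10}$.*

*Proof.* Let $m_t$ be the martingale part of $x_t-x_T$. Up to and including the first exit from the tube, Lemma 5 gives

$$x_t-m_t=\Pi(t,T)x_T+\sum_{r=T}^{t-1}\Pi(t,r+1)\big[\chi D_rm_r+O(r^{-4/5})\big].$$

Hence $|x_t|\le C\ell\sqrt t+|m_t|+C\sum_r(t/r)^\gamma|m_r|/r$. On the event in (5) this is at most $C_2\ell\psi_t$, because $\psi_r/\psi_t\le(r/t)^{1/2-a}$ for $r\le t$. Since $C_2\ell\psi_t\le C_2t^{11/20}\le t^{3/5}$, no exit occurs on that event.

For the last claim take $\ell=T^{1/20}$. The bound on $|x_t|$ has second moment at most $CT^{1/10}t$, so Markov's inequality and $\sum_tc_t\le C_1$ finish the proof. $\square$

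## 3.3 Evident Events

The measure $Q$ may be concentrated on histories that are very unlikely under $P$. The next lemma shows that evident events nevertheless remain approximately known to everyone. The reason is that each agent can compute a substitute for $w_T$ from his own record.

**Lemma 7.** *There is $p_T<1$, depending only on $T$ and the model, with the following property. If $p\ge p_T$, $F$ is $p$-evident at date $n$, and $F_i=B_i^p(F)$, then $Q(F_i\setminus F)\le CT^{-1/10}$ for every agent $i$ and every admissible pair.*

*Proof.* Define a function of $h_i^n$ by

$$w^i=\exp\Big(-\lambda\sum_{t=T}^nc_t\frac{|Y_{i,t}-\bar Y_t|^2}{t}\Big)\,\mathbf 1\big\{|Y_{i,t}-\bar Y_t|\le2t^{3/5}\text{ for }T\le t\le n\big\}.$$

We first show that $E^Pw^i\le C_TZ_T$, where $C_T$ denotes a constant that may depend on $T$. Since $|y_s|^2\le2|Y_{i,s}-\bar Y_s|^2+2|e_s|^2$, for each $t$ we have

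$$w^i\le w_t\exp\Big(\lambda\sum_{s\ge t}c_s|e_s|^2/s\Big).$$

Let $\sigma\in\{T,\dots,n+1\}$ be the smallest $t$ such that $|e_s|\le s^{3/5}$ for all $s\in[t,n]$. If $\sigma=t\le n$ and $w^i>0$, then the state lies in the tube from date $t$ on. By Lemma 5(1) and $H_t\le1$,

$$E^P_t\big(w^i\mathbf 1\{\sigma=t\}\big)\le CZ_t\,E_t^Q\exp\Big(\lambda\sum_{s\ge t}c_s|e_s|^2/s\Big).$$

The left side vanishes unless $|e_t|\le t^{3/5}$. In that case Jensen's inequality, Lemma 3 and (3) bound the right side by $CZ_t\exp(\lambda_0t^{1/5}/2)$. If $t>T$, then $\sigma=t$ also requires $|e_{t-1}|>(t-1)^{3/5}$. Thus (1) gives

$$E^P\big(w^i\mathbf 1\{\sigma\le n\}\big)\le Z_T\Big[C_T+C\sum_{t>T}t^C\exp\big(\tfrac12\lambda_0t^{1/5}-\lambda_0(t-1)^{1/5}\big)\Big]\le C_TZ_T.$$

Finally, $P(\sigma=n+1)\le C\exp(-\lambda_0n^{1/5})\le CZ_T$, because $Z_T\ge n^{-C}$. This proves the bound on $E^Pw^i$.

By the definition of $F_i$, $P(F_i\setminus F\mid h_i^n)\le1-p$ everywhere. Therefore

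$$E^P(w^i\mathbf 1_{F_i\setminus F})\le(1-p)C_TZ_T.$$

For a lower bound, restrict the left side to the given history $\omega^T$ and to $\mathcal G$. That history has probability at least $\eta_0^T$. On $\mathcal G$ we have $w^i\ge e^{-2\lambda T}\ge e^{-2\lambda T}w_T$, and admissibility gives $H_T(y_T)\ge\exp(-CT^{1/10})$. By Lemma 5(1), the left side is at least $Z_T\,Q((F_i\setminus F)\cap\mathcal G)/C_T$. The factor $Z_T$ cancels, so $Q(F_i\setminus F)\le C_T(1-p)+Q(\mathcal G^c)$. Lemma 6 completes the proof. $\square$

We come to the main step. An outcome that agent $i$ does not see can affect his history only through later play. If an event is approximately known to everyone, then locality forces the whole influence of each outcome on it to be of this indirect kind. Under $Q$, indirect influence is too weak to sustain any variance.

**Lemma 8.** *Let $F$ be determined by $\omega^n$, and for each $i$ let $F_i\supset F$ be determined by $h_i^n$. For every admissible pair,*

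$$Q(F)(1-Q(F))\le C\Big(\sum_iQ(F_i\setminus F)+T^{-1/10}\Big).$$

*Proof.* All expectations are under $Q$. For an array $X=(X_t)_{T<t\le n}$ of random vectors, put $\|X\|^2=\sum_tE|X_t|^2$. We use Hardy's inequality in the form

$$\sum_t\Big(\sum_{s>t}(s/t)^\gamma\,\frac{a_s}{s}\Big)^2\le C\sum_sa_s^2\qquad(a_s\ge0),\tag{6}$$

which follows from $\gamma<1/2$ by the Schur test with weights $t^{-1/2}$.

For a function $f$ of $\omega^n$, define

$$g_t(\xi)=E(f\mid\omega^{t-1},\xi_t=\xi)-E_{t-1}f,\qquad J_t=\sum_{s>t}D_{s-1}^\top g_s,$$

$$q_t=E_{t-1}J_t,\qquad d_t(\xi)=g_t(\xi)-\langle q_t,\chi(\xi)\rangle.$$

Here $g_t$ is the total influence of outcome $t$, and $d_t$ will measure its direct influence. These arrays are linear in $f$. By (6) and $k_t\ge c$,

$$\|d\|^2\le C\|g\|^2\le C\operatorname{Var}f.\tag{7}$$

*Step 1.* Let $f=\mathbf 1_{F_i}$, and suppose that $i$ receives the same signal at $\xi$ and $\xi'$. We claim that

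$$\|d(\xi')-d(\xi)\|^2\le CT^{-1/10}.\tag{8}$$

Replacing $\xi_t=\xi$ by $\xi'$, with all other outcomes held fixed, leaves $f$ unchanged and shifts the state from date $t$ on by $v=\chi(\xi')-\chi(\xi)$. With $L$ as in (4), orthogonality of martingale increments gives

$$\begin{aligned}g_t(\xi')-g_t(\xi)&=E\big((L_n-1)f\mid\omega^{t-1},\xi\big)\\&=\sum_{s>t}E\big(L_{s-1}\langle k_{s-1}(x_{s-1}+v)-k_{s-1}(x_{s-1}),\,g_s\rangle\mid\omega^{t-1},\xi\big).\end{aligned}$$

Replace $L_{s-1}$ by 1, using (4) and the Cauchy–Schwarz inequality. Then replace the difference of kernels by $D_{s-1}v$, using Lemma 5(2). The result is $\langle v,E(J_t\mid\omega^{t-1},\xi)\rangle$. Since $\xi$ has conditional probability at least $c$, the $L^2$ norm of the error is at most

$$C\sum_{s>t}\frac1s\Big[T^{-2/5}(E|g_s|^2)^{1/2}+(E|g_s|^2I_s)^{1/2}\Big],\qquad I_s=\mathbf 1\{x_{s-1}\notin\mathcal T_{s-1}\}.$$

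At the first exit from the tube, the conditional variance of $f$ is at most 1. Hence $\sum_sE|g_s|^2I_s\le CQ(\mathcal G^c)$. By (6), (7) and Lemma 6, the array of errors has squared norm at most $CT^{-1/10}$.

It remains to replace $E(J_t\mid\omega^{t-1},\xi)$ by $q_t$. The squared norm of this change is at most

$$C\sum_tE|(E_t-E_{t-1})J_t|^2\le\sum_t\frac Ct\sum_{s>t}E|(E_t-E_{t-1})g_s|^2\le\frac CT\|g\|^2.$$

This proves (8).

*Step 2.* Now let $f=\mathbf 1_F$, and put $\Delta=\sum_iQ(F_i\setminus F)+T^{-1/10}$. Consider an edge $\{\xi,\xi'\}$ of the graph in Definition 1, and an agent $i$ who cannot distinguish its ends. Writing $f=\mathbf 1_{F_i}-\mathbf 1_{F_i\setminus F}$, we obtain $\|d(\xi')-d(\xi)\|^2\le C\Delta$ from (7) and (8). The graph is connected, so $\tilde d_t(\xi)=d_t(\xi)-d_t(\xi_*)$ satisfies $\|\tilde d\|^2\le C\Delta$. Also,

$$g_t=\chi^\top q_t+\tilde d_t+d_t(\xi_*)\mathbf 1.\tag{9}$$

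Since $D_t^\top\mathbf 1=0$,

$$q_t=E_{t-1}\big(q_{t+1}+D_t^\top g_{t+1}\big)=E_{t-1}\big((I+\chi D_t)^\top q_{t+1}+D_t^\top\tilde d_{t+1}\big).$$

Solving backward from $q_n=0$ gives

$$q_t=\sum_{s>t}\Pi(s-1,t)^\top D_{s-1}^\top E_{t-1}\tilde d_s.$$

By Lemma 5(3) and (6), $\|q\|\le C\|\tilde d\|$. Finally, $\operatorname{Var}f$ is the sum over $t$ of the expected conditional variances of $g_t(\xi_t)$, and the last term of (9) does not contribute to them. Thus $\operatorname{Var}f\le C(\|q\|^2+\|\tilde d\|^2)\le C\Delta$. $\square$

The next lemma links reference paths that lead to different long-run outcomes.

**Lemma 9.** *Let $F$ be $p$-evident at date $n$, with $p\ge p_T$. Then either $Q(F)\le CT^{-1/10}$ for all central pairs, or $Q(F^c)\le CT^{-1/10}$ for all central pairs.*

*Proof.* By Lemmas 7 and 8, at each admissible pair $Q(F)$ is within $CT^{-1/10}$ of 0 or of 1. Two kinds of moves among admissible pairs preserve which alternative holds.

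The first is a continuous change of $\theta$, because $Q$ is continuous in $\theta$ for fixed $n$ and $\omega^T$. The second is a change of one outcome in $\omega^T$ that is invisible to some agent $i$. Such a change does not alter which continuations lie in $F_i$, and it shifts $x_T$ by a bounded vector. By (4) it changes $Q(F_i)$ by at most $CT^{-1/2}$, so by Lemma 7 it changes $Q(F)$ by at most $CT^{-1/10}$.

We connect any two central pairs $(\theta,\omega^T)$ and $(\theta',\omega'^T)$ by such moves. The Steinitz lemma says that vectors of norm at most 1 in an $m$-dimensional space, with sum zero, can be ordered so that all partial sums have norm at most $m$ (Grinberg and Sevast'yanov [1980]). Apply it to the vectors $\chi(\xi'_t)-\chi(\xi_t)$, $t\le T$, minus their average.

Replace $\xi_t$ by $\xi_t'$ in the resulting order, and after each replacement move the starting point of the reference path by $(\theta'-\theta)/T$. By locality, each replacement is a finite sequence of invisible changes. Throughout, $x_T$ stays within a bounded distance of the segment joining its initial and final values, so all the intermediate pairs are admissible. $\square$

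## 3.4 The Zero–One Law

To return from the measures $Q$ to $P$, we need to know that a typical history follows some reference path.

**Lemma 10.** *For every $\delta>0$ there is $\ell$ such that, for all sufficiently large $T$ and all $n>T$, the following event has $P$-probability at least $1-\delta$. There is a reference path for which $|x_T|\le\ell\sqrt T$ and*

$$\varphi(\bar\theta_t)=0,\qquad|y_t|\le\ell\psi_t,\qquad|e_t|\le t^{3/5}\qquad(T\le t\le n).$$

*Proof.* See Appendix. $\square$

**Theorem 1.** *Consider Model I, or Model II or III with $M>2K+1$. Suppose that information is local and (Unitary) is regular. For every $\delta>0$ there is $p<1$ such that, for every $n$, every event $F$ that is $p$-evident at date $n$ satisfies*

$$P(F)\le\delta\qquad\text{or}\qquad P(F)\ge1-\delta.$$

*Proof.* Take $\ell$ from Lemma 10 for $\delta/2$, and enlarge it so that the first probability in Lemma 6 is at least $1/2$. Put $r=C_2\ell$. Choose $T$ large, with $\ell\le T^{1/20}/2$, and then choose $p\ge p_T$ with $1-p<\eta_0^T$.

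Suppose first that $n\le T$. Each history has probability greater than $1-p$, so a $p$-evident event is a union of information sets for every agent. By locality, it is empty or is the whole space.

Now let $n>T$. By Lemma 9, one of $F$ and $F^c$, say $F'$, has $Q(F')\le CT^{-1/10}$ for all central pairs. Fix $\omega^T$. Let $\mathcal S$ be the set of $\theta$ whose reference paths have $|x_T|\le\ell\sqrt T$ and $\varphi(\bar\theta_t)=0$ for all $t$. For $\theta\in\mathcal S$, let $N_\theta(u)$ be the set of continuations with $|Y_t-\bar Y_t|\le u\psi_t$ and $|e_t|\le t^{3/5}$ for all $t$.

Continuations in $N_\theta(3r)$ stay in the tube. On them $e^{-9\lambda r^2/2}\le w_T\le1$, because $c_t=0$ for $t<n$ and $\psi_n=\sqrt n$. Lemma 6 gives $Q(N_\theta(r))\ge1/2$. Applying Lemma 5(1) to the numerator and the denominator, we obtain

$$\frac{P(F'\cap N_\theta(3r)\mid\omega^T)}{P(N_\theta(r)\mid\omega^T)}\le Ce^{9\lambda r^2/2}\,\frac{Q(F')}{Q(N_\theta(r))}\le Ce^{9\lambda r^2/2}T^{-1/10}\le\frac\delta2,$$

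where the last inequality holds because $T$ was chosen after $r$.

Select a maximal subset of $\mathcal S$ for which the sets $N_\theta(r)$ are pairwise disjoint. By the triangle inequality, the selected sets $N_\theta(3r)$ cover $\bigcup_{\theta\in\mathcal S}N_\theta(r)$. Summing the last display shows that the part of $F'$ in this union has conditional probability at most $\delta/2$. Averaging over $\omega^T$ and using Lemma 10 gives $P(F')\le\delta$. $\square$

*Remark 1.* Locality is necessary. If the graph in Definition 1 is disconnected, the component that contains $\xi_1$ is common knowledge at all dates, and its probability is strictly between 0 and 1.

**Theorem 2.** *Under the assumptions of Theorem 1, for every $\delta>0$ there is $p<1$ such that*

$$P(A)\le1-\delta\quad\Longrightarrow\quad\sup_nP(C_n^p(A))\le\delta$$

*for every event $A$. Consequently, $A$ is commonly learned with probability 1 if $P(A)=1$, and with probability 0 otherwise.*

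*Proof.* Take $p$ from Theorem 1 for $\delta/2$, and increase it so that $p(1-\delta/2)>1-\delta$. The event $C_n^p(A)$ is $p$-evident and lies in $B_i^p(A)$, so $P(A)\ge p\,P(C_n^p(A))$. This rules out $P(C_n^p(A))\ge1-\delta/2$, and proves the first claim.

If $P(A)<1$, Fatou's lemma now bounds the probability of common learning by every sufficiently small $\delta$. If $P(A)=1$, then $C_n^p(A)$ is the whole space. $\square$

# 4 Conventions and Coordination

Call an asymptotically stable rest point $\theta^*$ of (Unitary) a *convention*, and let $A^*=\{Y_t/t\to\theta^*\}$ be the event that it emerges.

**Theorem 3.** *Under the assumptions of Theorem 1, suppose that there are at least two conventions, and let $\theta^*$ be one of them.*

1. *$0<P(A^*)<1$.*
2. *For every $i$, $P(A^*\mid h_i^n)\to\mathbf 1_{A^*}$ almost surely. For every $p\in(0,1)$ and every $k$, $P\big((B^p)^k(A^*)\,\triangle\,A^*\big)\to0$ as $n\to\infty$.*
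3. *$\lim_{p\to1}\sup_nP(C_n^p(A^*))=0$, and almost surely $A^*$ is not commonly learned.*

*Proof.* Drawing outcomes independently from $\pi(\theta^*,0,0)$ shows that for each $T$ some history satisfies $|Y_T-T\theta^*|+|e_T|\le C\sqrt T$. Condition on this history, and let $Y^\circ_t=Y_T+\sum_{s=T}^{t-1}b(Y_s/s)$. By Lemmas 2 and 3 and Azuma's inequality, $|Y_t-Y_t^\circ|\le t^{3/5}$ for all $t\ge T$, with probability tending to 1 as $T\to\infty$. In that case $Y_t^\circ/t$ is an Euler scheme for (Unitary) that starts near $\theta^*$, with the vector field perturbed by $O(t^{-2/5})$. For large $T$, asymptotic stability implies that it converges to $\theta^*$. Thus each convention has positive probability, which proves part 1.

Since $e_t/t\to0$, the event $A^*$ coincides almost surely with $\{Y_{i,t}/t\to\theta^*\}$. Martingale convergence gives the first claim in part 2. If $P(A_n\triangle A^*)\to0$, then $P(A_n\mid h_i^n)\to\mathbf 1_{A^*}$ in $L^1$, and so $P(B^p(A_n)\triangle A^*)\to0$. The second claim follows by induction on $k$. Part 3 follows from part 1 and Theorem 2. $\square$

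For example, take the pure coordination game

$$\begin{array}{cc}(1,1)&(0,0)\\(0,0)&(1,1)\end{array}$$

with the logit response and $\beta=7$, as in the simulations of Fudenberg and Takahashi. There are three rest points. The slope of the response is 3.5 at the mixed one and about .013 at the two conventions. The eigenvalues of $Db$ are these slopes, together with their negatives in Model I, so Lemma 1 applies. With agents seeing only their own matches, Theorem 3 holds in Model I for every $M\ge2$, and in the other models for $M>8$.

The failure of common learning affects behavior. Suppose that at date $n$ the agents simultaneously decide whether to join a project, and that this has no effect on the learning process. An agent who stays out gets 0. An agent who joins gets 1 if everyone joins and $A^*$ holds, and gets $-L$ otherwise.

**Theorem 4.** *Under the assumptions of Theorem 3, for every $\delta>0$ there is $\bar L$ such that, for all $L\ge\bar L$ and all $n$, everyone joins with probability at most $\delta$ in every Bayesian Nash equilibrium. If instead all outcomes are public, then for every $L>0$ there are equilibria in which the probability that the project succeeds tends to $P(A^*)$ as $n\to\infty$.*

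*Proof.* Let $p=L/(1+L)$. Let $F_i$ be the set of histories at which $i$ joins with positive probability, and let $F=\bigcap_iF_i$. Optimality requires $F_i\subset B_i^p(F\cap A^*)$. By induction $F\subset C_n^p(A^*)$, and Theorem 3 gives the first claim. With public outcomes, it is an equilibrium for everyone to join exactly when $P(A^*\mid\omega^n)\ge p$. Martingale convergence gives the second claim. $\square$

*Remark 2.* Suppose that $\Lambda$ is finite. At date $n$, announce publicly whether all the records $Y_{i,n}/n$ lie within a fixed small distance of one and the same rest point, without saying which. The answer is "yes" with probability tending to 1, so it is almost perfectly anticipated. Yet after a "yes" it is common knowledge which rest point the records are near. By Theorem 2, when there are several conventions, private experience cannot replace this one public bit.

# 5 Concluding Remarks

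## 5.1 Related Literature

The matching models and the merging of forecasts are due to Fudenberg and Takahashi [2008], who build on Benaïm and Hirsch [1999] and Hofbauer and Sandholm [2002]. They mention common learning as a related problem in which the observations are exogenous. Hu, Soh, and Piliouras [2023] extend the merging of forecasts to continuum populations in network games. These papers do not analyze higher-order beliefs. Binmore [2008] argues against making common knowledge part of the definition of a convention, and Theorem 3 supports his position within a standard learning model.

The closest results on common learning concern an exogenous parameter. Cripps et al. [2008] prove common learning for finite i.i.d. signals and give a counterexample with infinitely many signals. Frick, Iijima, and Ishii [2023] show that in the finite i.i.d. case common learning occurs at the same exponential rate as learning by the slowest individual. Cripps et al. [2013] give an example in which dependence over time prevents common learning, and Steiner and Stewart [2011] show that undated messages with random delays can prevent it. Rospuskova, Tamuz, and Zhang [2026] study a network version of the problem.

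Our model has no exogenous parameter and no delayed messages, and every outcome has probability bounded away from zero. The obstruction comes from the learning rule itself, and it applies to all events at once.

The chain of doubts described in the introduction is the infection argument of Rubinstein [1989] and Carlsson and van Damme [1993]. The role of uncertain timing goes back to Halpern and Moses [1990]; see also Morris [2014]. For independent outcomes, Lemma 8 is essentially Witsenhausen's [1975] theorem that agreement on a nontrivial bit cannot be extracted from correlated sequences with no common part. What is new in the lemma is the treatment of feedback through play.

Several supporting tools are also standard. The construction of $Q$ uses the logarithmic transformation of stochastic control (Fleming [1978]). The end of the proof of Lemma 4 is an argument of Datko [1972]. Lemma 10 is a shadowing result in the spirit of Benaïm [1999, Section 8].

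## 5.2 Conclusion

Under our assumptions, local and public information lead to the same mean dynamic, but to very different common beliefs. With public information every event that occurs is almost surely commonly learned. With local information no uncertain event is.

Three limitations remain. The level $p$ depends on $\delta$ and on the model, including the population size, and the proof gives no useful estimate of it. We do not know whether regularity can be dropped, or whether $M>2K+1$ can be relaxed. Finally, Lemma 7 uses the fact that under uniform matching each agent's record tracks aggregate play. On a general network this can fail, and our argument does not apply.

# Appendix

*Proof of Lemma 2.* We use the conventions of Section 3.1, so that in Model I the next display refers to the opponent's components. Let $\sigma_i$ be the sum of the coordinates of $\varepsilon_i+h\kappa_i$. From $\theta+\varepsilon_i+h\kappa_i=(1+\sigma_i)\theta_i$ we get

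$$\theta_i-\theta=\varepsilon_i+h\kappa_i-\sigma_i\theta_i.$$

Thus $|\theta_i-\theta|\le C(|\varepsilon|+|h|)$. Over a population, the $\varepsilon_i$ average to 0 and the $\sigma_i$ average to $O(h)$. Writing $\sigma_i\theta_i=\sigma_i\theta+\sigma_i(\theta_i-\theta)$ shows that the average of $\theta_i-\theta$ is $O(|\varepsilon|^2+|h|)$. Each population's component of $E\alpha$ is its average of $\overline{BR}(\theta_i)$, so Taylor's theorem gives part 1.

For part 2, write $|\cdot|_2$ for the standard norm, and let $N\ge1$ be large. Let $u_i$ be $\overline{BR}(\theta_i)$ minus its population average. Since the mean minimizes the sum of squared deviations, $|u|_2\le K|(\theta_i-\theta)_i|_2$.

In Model I, split $\varepsilon$ into the opponents' components $\varepsilon'$ and the agents' own components $\varepsilon''$. The corresponding parts of $E\zeta$ are 0 and $u$, and $|u|_2\le K|\varepsilon'|_2+C|h|$. The norm given by $|\varepsilon|^2=N^2|\varepsilon'|_2^2+|\varepsilon''|_2^2$ yields the coefficient $K/N$.

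In Models II and III, $E\alpha_i=\sum_{j\ne i}\overline{BR}(\theta_j)/(M-1)$, so $E\zeta=-u/(M-1)$. Let $S\varepsilon$ be the vector of coordinate sums of the $\varepsilon_i$, and use the norm given by $|\varepsilon|^2=|\varepsilon|_2^2+N^2|S\varepsilon|_2^2$. Since $Su=0$,

$$|E\zeta|\le\frac K{M-1}\big(|\varepsilon|_2+|S\varepsilon|_2\big)+C|h|\le\frac{K(1+1/N)}{M-1}|\varepsilon|+C|h|.$$

In each model the coefficient is below $1/2$ for large $N$.

For part 3, under $\pi(\theta,0,0)$ the law of matching and play is invariant under relabeling agents within a population, and so is $\alpha$. Hence $E(\alpha_i\mid\alpha)$ is the same for all $i$ in a population, and therefore equals $\alpha$. $\square$

*Proof of Lemma 4.* Suppose that $\sum_tc_t$ is unbounded along a sequence of reference paths with $T\to\infty$. Cover $\{\operatorname{dist}(\cdot,\Lambda)\ge2d\}$ by finitely many small sets, and apply the pigeonhole principle to finer and finer covers. Along a subsequence we find dates $t<t'$ with $t'/t\to\infty$, such that $\bar\theta_t$ and $\bar\theta_{t'}$ converge to the same point outside $\Lambda$. A reference path is an Euler scheme for (Unitary) with steps at most $1/T$. For any $\tau$, cutting it between $t$ and $t'$ into pieces of duration between $\tau$ and $3\tau$ gives orbit segments with vanishing jumps. The limit point is thus chain-recurrent, a contradiction.

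To bound $R_t$, use $u=0$ if $n\le2t$. Otherwise steer along $z_s=(2-s/t)y$ until date $2t$, and then remain at 0. This requires $|u_s|\le C|y|/t$ for $t$ periods. In both cases the cost is at most $C|y|^2/t$.

For the last claim put $v_s=\langle z_s,G(\bar\theta_s)z_s\rangle/s$. If $u_s=0$, then

$$v_{s+1}-v_s=s^{-2}\big(\langle z_s,\mathcal L(\bar\theta_s)z_s\rangle+o(1)|z_s|^2\big),$$

where $o(1)$ is uniform as $s\to\infty$. Moreover $\mathcal L\ge(c-C\varphi)I$. A general control adds $O(|z_s||u_s|/s+|u_s|^2/s)$, so

$$v_{s+1}-v_s\ge c|z_s|^2/s^2-Cc_s|z_s|^2/s-C|u_s|^2.$$

Sum this along a minimizer, and use $c_n=1$ and the bound on the cost. We obtain

$$U_t:=\sum_{s=t}^{n-1}\frac{|z_s|^2}{s^2}+\frac{|z_n|^2}{n}\le C\frac{|z_t|^2}{t}.$$

Tails of minimizers are minimizers, so this holds at every date. Hence $U_{t+1}=U_t-|z_t|^2/t^2\le(1-c/t)U_t$. The optimal transition matrices are $I+O(1/s)$, so $|z_s|\ge c|z_t|$ for $t\le s\le\min(2t,n)$, which gives $U_t\ge c|z_t|^2/t$. Together these bounds imply $|z_s|^2/s\le C(s/t)^{-c}|z_t|^2/t$. $\square$

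*Proof of Lemma 5.* Let $x=(y,e)\in2\mathcal T_t$. Write $R=R_{t+1}$, $B=Db(\bar\theta_t)$, $g=Ry$, and $\hat\alpha=\alpha-b(\bar\theta_t)$. Then $|R|\le C/t$, $|g|\le Ct^{-2/5}$, and

$$k_t(x)=\tilde\pi(\bar\theta_t+y/t,\ e/t,\ 1/t,\ g,\ R),$$

where $\tilde\pi(\theta,\varepsilon,h,g,R)$ is the normalization of $\pi(\theta,\varepsilon,h)\exp(-\langle g,\hat\alpha\rangle-\frac12\langle\hat\alpha,R\hat\alpha\rangle)$. On $\mathcal N\times\{|g|,|R|\le1\}$, the function $\tilde\pi$ is bounded below and has bounded first and second derivatives, with constants independent of $\lambda$.

*Part 1.* Under $\pi(\bar\theta_t+y/t,e/t,1/t)$, the mean of $\hat\alpha$ is $By/t+O(t^{-4/5})$ by Lemma 2, and its covariance is $\Gamma_t+O(t^{-2/5})$. Let $N_t(x)$ be the normalizing constant in the definition of $k_t$, and let $\tau_t=\frac12\operatorname{tr}(R\Gamma_t)\in[0,C/t]$. A second-order cumulant expansion gives

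$$\log N_t(x)=-\tfrac12\langle y,Ry\rangle-\langle g,By\rangle/t+\tfrac12\langle g,\Gamma_tg\rangle-\tau_t+O(t^{-6/5}).$$

By (2), $R_t-\lambda c_tI/t=R+(B^\top R+RB)/t-R\Gamma_tR+O(t^{-3})$. Therefore

$$\log N_t(x)=\log H_t(y)+\frac{\lambda c_t|y|^2}{2t}-\tau_t+O(t^{-6/5}).$$

In the tube, the likelihood ratio of $Q$ to $P$ is $\prod_{s=t}^{n-1}H_{s+1}(y_{s+1})/N_s(x_s)$. The product telescopes, and gives the claim with $Z_t=\exp(-\sum_{s=t}^{n-1}\tau_s)$.

*Part 2.* Define

$$D_t(y,e)=\partial_\theta\tilde\pi\,y/t+\partial_\varepsilon\tilde\pi\,e/t+\partial_g\tilde\pi\,Ry,$$

with derivatives taken at $(\bar\theta_t,0,0,0,0)$. For $x\in2\mathcal T_t$, the arguments of $\tilde\pi$ are within $O(t^{-2/5})$ of this point, and their derivatives in $x$ are $O(1/t)$. This gives the estimate of the derivative of $k_t$, and also

$$k_t(x)=\pi(\bar\theta_t,0,0)+D_tx+O(t^{-4/5}).$$

Under $\pi(\bar\theta_t,0,0)$ the increment of $x_t$ has mean zero, so the formula for the drift follows. We have $D_t^\top\mathbf 1=0$ because probabilities sum to 1. The Lipschitz bound holds everywhere because projection onto a convex set does not increase distances.

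*Part 3.* We compute $\chi D_t$. By Lemma 2(1), the mean of $\alpha$ has derivative $B$ in $\theta$ and derivative 0 in $\varepsilon$. Its derivative in $g$ is $-\Gamma_t$. The tilt depends on the outcome only through $\alpha$, so Lemma 2(3) shows that the mean of $\zeta$ under $\tilde\pi$ vanishes whenever $\varepsilon=0$ and $h=0$. Its derivatives in $\theta$ and $g$ are therefore zero. By Lemma 2(2), its derivative in $\varepsilon$ has norm at most $\rho$.

Thus $I+\chi D_t$ is block diagonal. Its $W$ block has norm at most $1+\rho/t$. Its $V$ block is $A_t-\Gamma_tR_{t+1}$, which differs from the optimal transition matrix by $O(t^{-2})$. These differences are summable, so variation of constants and Gronwall's inequality preserve the bound of Lemma 4. Increase $\gamma$ if necessary so that $\gamma\ge\rho$.

*Part 4.* We have just seen that the mean of $\zeta$ under $\tilde\pi$ vanishes at $\varepsilon=0$, $h=0$. Over the range of arguments used, its derivative in $\varepsilon$ has norm at most $\rho+O(t^{-2/5})\le\rho'$, and its derivative in $h$ is bounded. This gives the required drift bound on $2\mathcal T_t$. Projection onto $2\mathcal T_t$ does not increase $|e|$, so the bound holds everywhere. $\square$

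*Proof of Lemma 10.* Put $Y^\circ_t=Y_T+\sum_{s=T}^{t-1}b(Y_s/s)$. By Lemma 2, $Y_t-Y_t^\circ$ is a martingale with bounded increments plus a term that is $O(t^{1/5})$ as long as $|e_s|\le s^{3/5}$. By (1), (5), Lemma 3 and Theorem A, there is $\ell_0\ge1$ such that, for large $T$, with probability at least $1-\delta$ we have $|e_T|\le\ell_0\sqrt T$ and

$$|e_t|\le t^{3/5},\qquad\operatorname{dist}(Y_t/t,\Lambda)\le d,\qquad|Y_t-Y_t^\circ|\le\ell_0\psi_t\qquad(T\le t\le n).$$

Fix such a history, and put $\theta_t^\circ=Y_t^\circ/t$, $B_t=Db(\theta^\circ_t)$, and $G_t=G(\theta_t^\circ)$. For large $T$, $\theta^\circ_t$ lies within $3d/2$ of $\Lambda$, and $\theta^\circ_{t+1}-\theta^\circ_t=(b(\theta_t^\circ)-\theta_t^\circ+o(1))/t$. The $G_t$ have bounded inverses and change by $O(1/t)$ per period, so they all have the same signature.

Consider the linear problem

$$z_{t+1}=(I+B_t/t)z_t+f_t,$$

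with $z_T$ in the positive spectral subspace of $G_T$ and $z_n$ in the negative spectral subspace of $G_n$. We claim that it has a unique solution, and that $|f_t|\le\psi_t/t$ for all $t$ implies $|z_t|\le C\psi_t$ for all $t$. The boundary conditions are $\dim V$ linear equations in $z_T$, and the bound forces the homogeneous problem to have only the zero solution. So it is enough to prove the bound.

Put $\hat z_t=z_t/\psi_t$ and $v_t=\langle\hat z_t,G_t\hat z_t\rangle$. The ratio $\psi_t/\psi_{t+1}$ differs from $1-1/(2t)$ by at most $a/t+O(t^{-2})$. Since $\mathcal L(\theta_t^\circ)\ge cI$, for $a$ small and $T$ large we have

$$v_{t+1}-v_t\ge\frac{c|\hat z_t|^2-C}{t},\qquad|\hat z_{t+1}-\hat z_t|\le\frac{C(|\hat z_t|+1)}{t}.\tag{10}$$

The boundary conditions give $v_T\ge c|\hat z_T|^2$ and $v_n\le-c|\hat z_n|^2$. By (10), $v_t$ increases whenever $|v_t|$ exceeds a certain constant, and it never falls by more than $C/t$ in one period. As it starts nonnegative and ends nonpositive, $|v_t|\le C$ throughout. In particular $|\hat z_n|\le C$.

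Now suppose that $|\hat z_t|=N$ is large. By (10), $|\hat z_s|\ge N/2$ for $t\le s\le\min((1+c)t,n)$. This interval therefore ends before $n$, and $v$ rises over it by at least $cN^2-C$. Hence $N\le C$, which proves the claim.

Finally, $\bar Y=Y^\circ+z$ satisfies the reference recursion exactly when

$$f_t=b(\theta_t^\circ+z_t/t)-b(Y_t/t)-B_tz_t/t.$$

The right side has norm at most $C\ell_0\psi_t/t+C|z_t|^2/t^2$, and $\psi_t/t\to0$ uniformly as $T\to\infty$. Composing this map with the linear solution operator therefore gives a continuous map of $\{z:|z_t|\le C'\ell_0\psi_t\text{ for all }t\}$ into itself, for a suitable constant $C'$ and large $T$. Brouwer's theorem provides a fixed point. For large $T$ the resulting path stays within $2d$ of $\Lambda$, so it is a reference path with $\varphi(\bar\theta_t)=0$. The lemma follows with $\ell=(C'+2)\ell_0$. $\square$

# References

- [1] Benaïm, M. [1999] "Dynamics of Stochastic Approximation Algorithms," *Séminaire de Probabilités 33, Lecture Notes in Mathematics 1709*, Springer, 1-68.
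- [2] Benaïm, M. and M. Hirsch [1999] "Mixed Equilibria and Dynamical Systems Arising from Fictitious Play in Perturbed Games," *Games and Economic Behavior*, 29: 36-72.
- [3] Binmore, K. [2008] "Do Conventions Need to Be Common Knowledge?" *Topoi*, 27: 17-27.
- [4] Carlsson, H. and E. van Damme [1993] "Global Games and Equilibrium Selection," *Econometrica*, 61: 989-1018.
- [5] Coppel, W. A. [1978] *Dichotomies in Stability Theory, Lecture Notes in Mathematics 629*, Springer.
- [6] Cripps, M., J. Ely, G. Mailath, and L. Samuelson [2008] "Common Learning," *Econometrica*, 76: 909-933.
- [7] Cripps, M., J. Ely, G. Mailath, and L. Samuelson [2013] "Common Learning with Intertemporal Dependence," *International Journal of Game Theory*, 42: 55-98.
- [8] Datko, R. [1972] "Uniform Asymptotic Stability of Evolutionary Processes in a Banach Space," *SIAM Journal on Mathematical Analysis*, 3: 428-445.
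- [9] Fleming, W. [1978] "Exit Probabilities and Optimal Stochastic Control," *Applied Mathematics and Optimization*, 4: 329-346.
- [10] Frick, M., R. Iijima, and Y. Ishii [2023] "Learning Efficiency of Multiagent Information Structures," *Journal of Political Economy*, 131: 3377-3414.
- [11] Fudenberg, D. and D. Kreps [1993] "Learning Mixed Equilibria," *Games and Economic Behavior*, 5: 320-367.
- [12] Fudenberg, D. and S. Takahashi [2008] "Heterogeneous Beliefs and Local Information in Stochastic Fictitious Play," mimeo. Published in *Games and Economic Behavior*, 71 (2011): 100-120.
- [13] Grinberg, V. and S. Sevast'yanov [1980] "Value of the Steinitz Constant," *Functional Analysis and Its Applications*, 14: 125-126.
- [14] Halpern, J. and Y. Moses [1990] "Knowledge and Common Knowledge in a Distributed Environment," *Journal of the ACM*, 37: 549-587.
- [15] Hofbauer, J. and W. H. Sandholm [2002] "On the Global Convergence of Stochastic Fictitious Play," *Econometrica*, 70: 2265-2294.
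- [16] Hu, S., H. Soh, and G. Piliouras [2023] "Heterogeneous Beliefs and Multi-Population Learning in Network Games," arXiv:2301.04929.
- [17] Lewis, D. [1969] *Convention: A Philosophical Study*, Harvard University Press.
- [18] Monderer, D. and D. Samet [1989] "Approximating Common Knowledge with Common Beliefs," *Games and Economic Behavior*, 1: 170-190.
- [19] Morris, S. [2014] "Coordination, Timing and Common Knowledge," *Research in Economics*, 68: 306-314.
- [20] Rospuskova, O., O. Tamuz, and J. Zhang [2026] "Local Global Games and Network Common Learning," arXiv:2607.28821.
- [21] Rubinstein, A. [1989] "The Electronic Mail Game: Strategic Behavior under 'Almost Common Knowledge'," *American Economic Review*, 79: 385-391.
- [22] Steiner, J. and C. Stewart [2011] "Communication, Timing, and Common Learning," *Journal of Economic Theory*, 146: 230-247.
- [23] Witsenhausen, H. [1975] "On Sequences of Pairs of Dependent Random Variables," *SIAM Journal on Applied Mathematics*, 28: 100-113.
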